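# A short proof of the convergence rate for scale selection in two-scale kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** Yu, Wang, Yang and Jiang (2022) select the scale of a two-scale kernel density estimator by solving an estimated polynomial equation. Their main theorem bounds the distance between the selected scale and the root of the population equation. We show that, in a suitable parametrization, the root is a 1-Lipschitz function of a single number. This takes one line of inequalities and replaces their perturbation analysis of the polynomial. The theorem follows under the original smoothness and kernel assumptions, at every point where the population root exists, provided that the pilot error rate tends to zero and $nh^9$ is bounded away from zero. Here $n$ is the sample size and $h$ is the bandwidth. The original proof also uses these two provisos, and we show by examples that neither can be dropped. The new argument gives in addition a bound that is uniform in $h$.

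**Keywords** Kernel density estimation · Lipschitz continuity · Plug-in estimator · Tuning parameter selection

## 1 Introduction

Kernel smoothing is a standard way of estimating a density $f$ from independent observations $X_1,\dots,X_n$. With a kernel $K$ and a bandwidth $h>0$, the estimator is

$$\hat f_h(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{X_i-x}{h}\Big).\tag{1}$$

For a smooth density and a symmetric kernel, its bias is $O(h^2)$. Schucany and Sommers (1977) removed the leading bias term by combining two bandwidths:

$$\hat f_{a,h}(x)=\frac{\hat f_h(x)-a^{-2}\hat f_{ah}(x)}{1-a^{-2}},\qquad a>1.\tag{2}$$

Jones and Foster (1993) studied a wider family of such combinations.

A smoothing parameter can be adapted to the point $x$ by inserting pilot estimates into a formula for its preferred value. For bandwidths, this approach appears in Woodroofe (1970), and Hall (1993) examined the effect of the pilots. Yu et al. (2022) applied it to the scale $a$ in (2). Their target $a_x^*$ minimizes an approximate mean squared error (MSE) criterion and is a root of a polynomial of degree eleven. Their estimator $\hat a_x$ is the corresponding root when the coefficients are estimated. Their main result, Theorem 2, states that $\hat a_x-a_x^*$ inherits the error rate of the pilots.

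The only earlier proof that we know is the original one. It quotes the pilot rates from Hansen (2009) and uses $h\asymp n^{-1/9}$ to keep both roots bounded and away from 1. It then expands the polynomial in three variables, solves for $\hat a_x-a_x^*$, and estimates a quotient of partial derivatives at a random intermediate point.

In this note we write the equation as $a^2-1=t\,q(a)$, where $q$ is a fixed decreasing function bounded by 2. Subtracting two such equations gives

$$|\hat a_x-a_x^*|\le|\hat t-t|,$$

where $t$ and $\hat t$ are explicit. There is no need to locate the roots, expand the polynomial, or bound a derivative from below. The remaining input is the same pair of classical pilot rates, which we prove for completeness.

Section 2 gives the assumptions and results. Section 3 shows by two examples that the conditions on the bandwidths are needed. Section 4 contains some discussion, and the proofs are collected in the Appendix.

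## 2 Two-scale kernel density estimator: error of the selected scale

We write $f\in\Sigma(7,L)$ if $f$ is six times differentiable on $\mathbb R$ and $f^{(6)}$ is Lipschitz with constant $L$. The kernel integrates to one and satisfies the two assumptions of Yu et al. (2022):

(A1) $K$ is bounded and symmetric, and $u^iK(u)$ is integrable for $i=1,2,3,4$.

(A2) $\int K^{(4)}(u)^2du<\infty$.

As usual, (A2) is understood to include that $K^{(3)}$ exists and is an indefinite integral of $K^{(4)}$.

### 2.1 The target scale for a given $h$

Fix $x$ and let

$$C_1=\frac{f^{(4)}(x)}{4!}\int K(w)w^4dw,\qquad C_2=f(x)\int K(w)^2dw.$$

The criterion of Yu et al. (2022), which we take as a definition (see Section 4), is

$$\widetilde{\mathrm{MSE}}(a)=a^4h^8C_1^2+\frac{C_2}{nh}\cdot\frac{1+a^{-5}}{(1-a^{-2})^2},\qquad a>1.\tag{3}$$

Their equation for the scale is

$$\frac{4a^5+5a^2-1}{(a^2-1)^3a^5}=\frac{4nh^9C_1^2}{C_2}.\tag{4}$$

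The left side is positive and finite for $a>1$. A root can therefore exist only if $C_1\ne0$ and $C_2>0$. In that case, taking cube roots turns (4) into

$$a^2-1=t\,q(a),\qquad\text{where}\quad q(a)=(4+5a^{-3}-a^{-5})^{1/3},\tag{5}$$

and $t=\{C_2/(4nh^9C_1^2)\}^{1/3}$. The following observation is the key step.

**Proposition 1.** *For every $t>0$, equation (5) has exactly one root $A(t)$ in $(1,\infty)$. The function $A$ increases from $1$ to $\infty$, and*

$$|A(s)-A(t)|\le|s-t|\qquad\text{for all }s,t>0.$$

The next statement is Theorem 1 of Yu et al. (2022). It serves only to identify the root with the minimizer of (3).

**Theorem 1.** *Let $C_1\neq0$, $C_2>0$ and $h>0$. Then $\widetilde{\mathrm{MSE}}$ is strictly convex on $(1,\infty)$, and its unique minimizer is the root $a_x^*=A(t)$ of (4).*

### 2.2 Convergence of the estimated scale

Given nonrandom pilot bandwidths $h_1$ and $h_2$, put

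$$\hat C_1=\frac{\hat f_{h_1}^{(4)}(x)}{4!}\int K(w)w^4dw,\qquad \hat C_2=\hat f_{h_2}(x)\int K(w)^2dw.$$

If $\hat C_1\ne0$ and $\hat C_2>0$, the estimator $\hat a_x$ is the root in $(1,\infty)$ of (4) with $(\hat C_1,\hat C_2)$ in place of $(C_1,C_2)$. That is,

$$\hat a_x=A(\hat t),\qquad \hat t=\{\hat C_2/(4nh^9\hat C_1^2)\}^{1/3}.$$

Otherwise $\hat a_x$ may be defined arbitrarily. Whenever both roots exist, Proposition 1 gives, for every $n$ and $h$,

$$|\hat a_x-a_x^*|\le(4nh^9)^{-1/3}\left|\Big(\frac{\hat C_2}{\hat C_1^2}\Big)^{1/3}-\Big(\frac{C_2}{C_1^2}\Big)^{1/3}\right|.\tag{6}$$

Denote the pilot error rate by

$$\delta_n=\sqrt{\frac1{nh_1^9}}+h_1^2+\sqrt{\frac1{nh_2}}+h_2^2.$$

**Theorem 2.** *Assume* (A1), (A2) *and $f\in\Sigma(7,L)$. Let $x$ be any point at which (4) has a root in $(1,\infty)$, that is, $C_1\ne0$ and $C_2>0$. If $\delta_n\to0$, then*

$$\sup_{h>0}\,(nh^9)^{1/3}\,|\hat a_x-a_x^*|=O_p(\delta_n).\tag{7}$$

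*Hence, for every sequence of bandwidths with $\liminf nh^9>0$,*

$$|\hat a_x-a_x^*|=O_p\left(\sqrt{\frac1{nh_1^9}}+h_1^2+\sqrt{\frac1{nh_2}}+h_2^2\right).\tag{8}$$

*In particular, $|\hat a_x-a_x^*|=O_p(n^{-2/13})$ when $h\asymp n^{-1/9}$, $h_1\asymp n^{-1/13}$ and $h_2\asymp n^{-1/5}$.*

**Remark 1.** The bound (8) and the rate $n^{-2/13}$ are the two conclusions of Theorem 2 of Yu et al. (2022). They display (8) without conditions on the bandwidths, but their proof uses the three orders in the last sentence above. Those orders imply $\delta_n\to0$ and $\liminf nh^9>0$. Section 3 shows that (8) is false if either condition is omitted.

**Remark 2.** Because (7) is uniform, (8) also holds for any data-dependent $h$ with $(nh^9)^{-1}=O_p(1)$, both scales being evaluated at that $h$. An example is cross-validation over bandwidths $h\ge cn^{-1/9}$, for a constant $c>0$.

## 3 Examples

The two examples below are not used in the proofs. In both, $K$ and $f$ equal the standard normal density $\phi$. Then $\mathrm E\hat f_b$ is the normal density with variance $\sigma^2=1+b^2$, and

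$$\mathrm E\hat f_b^{(4)}(x)=\sigma^{-5}\phi^{(4)}(x/\sigma),\qquad \phi^{(4)}(z)=(z^4-6z^2+3)\phi(z).$$

The error bounds for the pilots come from Lemma 1 in the Appendix.

(i) *The bound (8) can fail when $nh^9\to0$.* Take $x=0$, $h_1=n^{-1/14}$ and $h_2=n^{-1/5}$, so that $\delta_n\sim h_1^2=n^{-1/7}$. Then

$$\hat C_1/C_1=(1+h_1^2)^{-5/2}+O_p(n^{-5/28}),\qquad \hat C_2/C_2=1+O_p(n^{-2/5}),$$

and so $\log(\hat t/t)=\{5/3+o_p(1)\}\delta_n$. For any $h$ with $nh^9\to0$, we have $a_x^*\to\infty$, and $\hat a_x\to\infty$ in probability. The derivative of $\log\{(a^2-1)/q(a)\}$ tends to zero as $a\to\infty$. The mean value theorem thus gives $\log(\hat t/t)=o_p(1)\,|\hat a_x-a_x^*|$. It follows that $|\hat a_x-a_x^*|/\delta_n\to\infty$ in probability.

(ii) *The bound (8) can fail when $\delta_n\not\to0$.* Take $x^2=6+2\sqrt6$, $h=n^{-1/9}$, $h_1=1$ and $h_2=n^{-1/5}$. Then $\phi^{(4)}(x)\ne0$ and $\phi^{(4)}(x/\sqrt2)=0$, so $C_1\neq0$ but $\mathrm E\hat C_1=0$. The variable $\hat C_1$ is almost surely nonzero, and $(\hat C_1,\hat C_2)\to(0,C_2)$ in probability. Hence $\hat a_x\to\infty$ in probability, while $a_x^*$ is constant and $\delta_n\to1$.

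## 4 Discussions

Inequality (6) reduces the error of an implicitly defined scale to that of an explicit plug-in formula. The Lipschitz constant 1 behind it is best possible, since $(A(t)-1)/t=q(A(t))/(A(t)+1)\to1$ as $t\to0$. One could instead invert the left side of (4) and apply the delta method to the inverse. That route needs a lower bound on a derivative, and further estimates if $nh^9$ is unbounded. Proposition 1 treats all $n$ and $h$ at once.

Both theorems, here and in Yu et al. (2022), concern the criterion (3), which should be distinguished from the leading part of the exact MSE. For fixed $a$, a change of variable gives

$$\mathrm{Cov}\big(\hat f_h(x),\hat f_{ah}(x)\big)=\frac1{nah}\int K(w)K(w/a)f(x+hw)\,dw+O(n^{-1}).$$

The factor $1/h$ is missing from the corresponding step in the proof of their Proposition 1. As a result, (3) omits a term that is in general of order $(nh)^{-1}$. Our proofs make no use of that proposition, and we make no claim about the minimizer of the exact MSE.

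## 5 Appendix: Technical Lemmas and Proofs

### Proof of Proposition 1

*Proof.* For $a\ge1$ we have $(q^3)'(a)=-5a^{-6}(3a^2-1)<0$, so $q$ decreases from $q(1)=2$ to $4^{1/3}$. Thus $(a^2-1)/q(a)$ increases continuously and strictly from $0$ to $\infty$, and $A$ is its inverse. If $s>t$, then $b=A(s)>a=A(t)>1$, and

$$2(b-a)\le b^2-a^2=s\,q(b)-t\,q(a)\le(s-t)\,q(a)\le2(s-t).\qquad\square$$

### Proof of Theorem 1

*Proof.* The first term of (3) is strictly convex. The second is convex, because

$$\frac{1+a^{-5}}{(1-a^{-2})^2}=\sum_{k\ge0}(k+1)\big(a^{-2k}+a^{-2k-5}\big).$$

Finally,

$$\widetilde{\mathrm{MSE}}{}'(a)=\frac{C_2a^3}{nh}\left\{\frac1{t^3}-\frac{q(a)^3}{(a^2-1)^3}\right\},$$

which vanishes at $a=A(t)$. $\square$

### Proof of Theorem 2

We first record the usual bias and variance bounds. Estimates of this kind go back to Bhattacharya (1967) and Schuster (1969); see also Hansen (2009). The proof is the standard one, and is included to confirm that (A1) and (A2) suffice.

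**Lemma 1.** *Assume* (A1), (A2) *and $f\in\Sigma(7,L)$. There is a constant $C$, depending only on $K$ and $L$, such that for $r\in\{0,4\}$, $b>0$ and $x\in\mathbb R$,*

$$\big|\mathrm E\hat f_b^{(r)}(x)-f^{(r)}(x)\big|\le Cb^2,\qquad \mathrm{Var}\,\hat f_b^{(r)}(x)\le\frac{C}{nb^{2r+1}}.$$

*Proof.* We use a familiar Sobolev-type inequality: if $g^{(m-1)}$ is locally absolutely continuous, then

$$\max_{0\le j<m}|g^{(j)}(y)|\le c_m\int_y^{y+1}\big(|g|+|g^{(m)}|\big).$$

To see this, let $P$ be the Taylor polynomial of $g$ at $y$ of degree $m-1$. On $[y,y+1]$ we have $|P-g|\le\int_y^{y+1}|g^{(m)}|$, so the integral on the right bounds $\int_0^1|P(y+s)|\,ds$. The inequality follows because all norms on the polynomials of degree less than $m$ are equivalent.

Taking $(g,m)=(f,7)$ shows that $f,\dots,f^{(6)}$ are bounded by $M=c_7(1+L)$. Taking $(g,m)=(K,4)$ shows that $K,\dots,K^{(3)}$ vanish at $\pm\infty$, since $K\in L^1$ and $K^{(4)}\in L^2$.

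As $r$ is even, $\hat f_b^{(r)}(x)$ is the average of the independent variables $Y_i=b^{-r-1}K^{(r)}((X_i-x)/b)$. The variance bound follows from

$$\mathrm EY_1^2\le Mb^{-2r-1}\int K^{(r)}(u)^2du<\infty.$$

Integrating by parts $r$ times, with boundary terms that vanish by the preceding paragraph, we get

$$\mathrm EY_1=b^{-r}\int K^{(r)}(u)f(x+bu)\,du=\int K(u)f^{(r)}(x+bu)\,du.$$

Now $|f^{(r)}(x+bu)-f^{(r)}(x)-buf^{(r+1)}(x)|\le Mb^2u^2/2$. Since $\int K=1$ and $\int uK(u)\,du=0$, the absolute bias is at most $\frac12Mb^2\int u^2|K(u)|\,du$. $\square$

*Proof of Theorem 2.* By Lemma 1 and Chebyshev's inequality,

$$|\hat C_1-C_1|+|\hat C_2-C_2|=O_p(\delta_n).$$

Choose a closed disc centred at $(C_1,C_2)$ and contained in $\{(u,v):u\ne0,\ v>0\}$. The function $(v/u^2)^{1/3}$ is smooth on this disc, so it has a Lipschitz constant $B$ there. Since $\delta_n\to0$, the disc contains $(\hat C_1,\hat C_2)$ with probability tending to one. On that event, (6) gives, for all $h>0$ simultaneously,

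$$(4nh^9)^{1/3}|\hat a_x-a_x^*|\le B\big(|\hat C_1-C_1|+|\hat C_2-C_2|\big).$$

This proves (7), and hence (8). For $h_1\asymp n^{-1/13}$ and $h_2\asymp n^{-1/5}$, we have $\delta_n\asymp n^{-2/13}+n^{-2/5}\asymp n^{-2/13}$. $\square$

**Remark 3.** Smoothness of $f$ is needed only on an open interval around $x$ if, in addition, $K^{(r)}(u)=O(|u|^{-r-3})$ as $|u|\to\infty$ for $r=0,4$. This holds for Gaussian and compactly supported kernels. Take a smooth cutoff $0\le\chi\le1$, compactly supported in the interval and equal to 1 near $x$, and write $f=\chi f+(1-\chi)f$. The estimates of $\mathrm EY_1$ and $\mathrm EY_1^2$ above apply to the part $\chi f$. On the support of $(1-\chi)f$ we have $|Y_1|=O(b^2)$ uniformly as $b\to0$, so this part adds $O(b^2)$ to $\mathrm EY_1$ and $O(b^4)$ to $\mathrm EY_1^2$. The pilot rates, and therefore Theorem 2, are unchanged.

## References

Bhattacharya, P. K. (1967). Estimation of a probability density function and its derivatives. *Sankhyā, Series A*, 29:373–382.

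Hall, P. (1993). On plug-in rules for local smoothing of density estimators. *The Annals of Statistics*, 21(2):694–710.

Hansen, B. E. (2009). *Lecture notes on nonparametrics*. University of Wisconsin.

Jones, M. C. and Foster, P. J. (1993). Generalized jackknifing and higher order kernels. *Journal of Nonparametric Statistics*, 3(1):81–94.

Schucany, W. R. and Sommers, J. P. (1977). Improvement of kernel type density estimators. *Journal of the American Statistical Association*, 72(358):420–423.

Schuster, E. F. (1969). Estimation of a probability density function and its derivatives. *The Annals of Mathematical Statistics*, 40(4):1187–1195.

Woodroofe, M. (1970). On choosing a delta-sequence. *The Annals of Mathematical Statistics*, 41(5):1665–1671.

Yu, X., Wang, C., Yang, Z., and Jiang, B. (2022). Tuning selection for two-scale kernel density estimators. *Computational Statistics*, 37:2231–2247.
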